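# Direct links from partial correlations in a non-Gaussian graphical model with a structural prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partial Gaussian graphical model, the direct links $\Theta$ between $p$ predictors and $q$ responses form a block $\Omega_{yx}$ of the inverse covariance matrix. This identity fails for non-Gaussian data. We show that it remains approximately true for most links generated by the structural prior of Okome Obiang, Jézéquel and Proïa, or by any prior invariant under rotations of the responses. The two groups of variables interact bilinearly, and each has an unknown base measure that need not be Gaussian, product, sparse or symmetric. We assume that these measures do not depend on the rotation, that $\Vert\Theta\Vert_2$ is bounded, and that the joint laws are uniformly sub-Gaussian and non-degenerate and satisfy two moment bounds. Then, for any $p$, the error $\Vert\Omega_{yx}-\Theta\Vert_F$ is typically $O(\Vert\Theta\Vert_F/\sqrt q)$ when the means are prescribed. It is $O(\Vert\Theta\Vert_2)$ when they are not, provided that the assumptions hold for all linear tilts. This covers smooth strongly log-concave laws and, with prescribed means, weakly dependent binary laws with within-group interactions of any order. The Gaussian estimator thus has a vanishing relative error as soon as $\Vert\Theta\Vert_F^2\asymp q\to\infty$ and $n\gg p+q$. Both bounds are attained, and both fail without the prior.

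## 1. Introduction

A partial graphical model is meant to separate the predictors that act directly on some responses from those that are merely correlated with them. It does so by inverting a covariance matrix, and the justification is a Gaussian identity. Yet the method is applied to genotypes, selected cohorts or rainfall extremes, and for such data the inverse covariance may display links that do not exist.

Okome Obiang *et al.* [21], following Chiquet *et al.* [10], put a prior on the direct links and use it as a regularizer. We show that this prior has another consequence: for most of the links it generates, the Gaussian identity survives, up to a small error, in a large nonparametric class of laws.

### 1.1. Notation

The Euclidean norm is $|\cdot|$. For matrices, tensors and linear maps, $\Vert\cdot\Vert_F$ is the Frobenius norm, with inner product $\langle\!\langle\cdot,\cdot\rangle\!\rangle$, and $\Vert\cdot\Vert_2$ is the spectral norm.

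An observation is $Z=(Y,X)\in\mathbb R^q\times\mathbb R^p$. We write $m$ for its mean, $\bar Z=Z-m$, $\Sigma$ for its covariance, $\Omega=\Sigma^{-1}$, and $\kappa_3,\kappa_4$ for its cumulant tensors. Brackets denote contractions. In particular, for $\Delta\in\mathbb R^{q\times p}$, the matrix $\kappa_4[\cdot,\cdot,\Delta]$ is obtained by contracting one response index and one predictor index with $\Delta$. We set
$$\mathcal B(\Delta)=\begin{pmatrix}0&\Delta\\ \Delta^t&0\end{pmatrix}.$$
The symbol $\mathrm E$ averages over the data for fixed parameters, whereas $\mathbb E$ and $\mathbb P$ also include the prior. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on the constant $K$ of Section 2.

### 1.2. The partial graphical model without Gaussianity

Let $\nu_y$ and $\nu_x$ be unknown $\sigma$-finite measures on $\mathbb R^q$ and $\mathbb R^p$, called the *blocks*. Consider the probability laws
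$$P_{\Theta,h}(dz)=\exp\big(-y^t\Theta x+\langle h,z\rangle-A(\Theta,h)\big)\,\nu_y(dy)\,\nu_x(dx).\tag{1.1}$$
When the blocks have positive densities on a Euclidean space or a discrete cube, $\Theta_{jl}=0$ exactly when $Y_j$ and $X_l$ are independent given all other variables. Hence $\Theta$ is the matrix of direct links.

With Gaussian blocks, $\Omega_{yx}=\Theta$. This identity underlies the procedures of Sohn and Kim [24], Yuan and Zhang [25] and [10, 21], as well as that of Ma *et al.* [18], who allow both diagonal blocks of $\Omega$ to be dense. For discrete data, Loh and Wainwright [17] relate zeros of inverse covariances to the graph on trees and, after adding higher-order statistics, on triangulated graphs.

With general blocks, (1.1) is a semiparametric odds ratio model in the sense of Chen [9], and it is also the model of inverse entropic optimal transport. The published guarantees that we know of deteriorate quickly as links accumulate. The sample size in Thm. 5 of Andrade *et al.* [4] is exponential in $\sum_{j,l}|\Theta_{jl}|$. In a related model, Liu *et al.* [16] require a bounded ratio between the joint density and the product of its marginals.

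The closest results come from statistical physics. Reading couplings in the inverse covariance is the mean-field rule of Kappen and Rodríguez [13] and Opper and Winther [22], made popular in biology by Morcos *et al.* [20]. It has rigorous counterparts for the Sherrington–Kirkpatrick model at high temperature, due to Adhikari *et al.* [2], El Alaoui and Gaitonde [11] and Brennecke *et al.* [8]. The base measure there is a product of independent signs, so that all dependence comes from the random couplings. Here the blocks carry their own unknown interactions, of any order. To our knowledge, the rule has not been proved in this setting.

### 1.3. Organization of the paper

We have two objectives:

1. Bound $\Omega_{yx}-\Theta$ under the prior, with no parametric assumption on either block.
2. Deduce a guarantee for the Gaussian estimator on non-Gaussian data.

Section 2 states the main theorem and two companion results. Section 3 deals with estimation and counterexamples. We conclude in Section 4, and all proofs are in Section 5.

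## 2. A rotation-invariant prior on the direct links

The prior of [21] has a density proportional to
$$\exp\Big(-\tfrac12\,\langle\!\langle L,\Theta^t\,\Omega_0^{-1}\,\Theta\rangle\!\rangle^{\beta}\Big),\tag{2.1}$$
with a structure matrix $L$, a shape $\beta>0$ and a fixed positive definite $\Omega_0$. Replacing $y$ by $\Omega_0^{1/2}y$, we may take $\Omega_0=I_q$, at the price of constants depending on the extreme eigenvalues of $\Omega_0$. For all $L$ and $\beta$, the law (2.1) is then invariant under $\Theta\mapsto U\Theta$ for $U\in SO(q)$. So is its restriction to a ball $\{\Vert\Theta\Vert_2\le\tau\}$.

Any invariant prior is a mixture of laws of the form
$$\Theta=UM,\qquad M\text{ fixed},\quad U\text{ uniform on }SO(q).\tag{2.2}$$
We work conditionally on $M$, which may be smooth, of low rank or supported on a few predictors. The blocks may depend on $M$ but not on $U$.

**Definition 2.1.** Let $K\ge1$. A law is *$K$-regular* if, for all vectors $u$ and square matrices $D$,
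$$\lambda_{\min}(\Sigma)\ge 1/K\quad\text{and}\quad \mathrm E\,e^{\langle u,\bar Z\rangle}\le e^{K|u|^2/2},\tag{R$_1$}$$
$$\big\Vert \bar Z^tD\bar Z-\langle\!\langle D,\Sigma\rangle\!\rangle\big\Vert_{L^4}\le K\Vert D\Vert_F,\tag{R$_2$}$$
$$\Vert\kappa_4[u,\cdot,\cdot,\cdot]\Vert_F\le K|u|.\tag{R$_3$}$$

This does not ask for proximity to a Gaussian law: every coordinate may have a skewness and a kurtosis of order one.

**Proposition 2.1.**

(i) *Suppose that the blocks have densities $e^{-V_y}$ and $e^{-V_x}$, where $V_y,V_x$ are $C^2$ with Hessians between $aI$ and $bI$. If $\Vert\Theta\Vert_2\le\tau<a$, then every $P_{\Theta,h}$ is $K$-regular, with $K=K(a,b,\tau)$.*

(ii) *There is an absolute $\tau_0>0$ with the following property. Let the blocks have weights $e^{H_y}$ on $\{\pm1\}^q$ and $e^{H_x}$ on $\{\pm1\}^p$, where $H_y,H_x$ are multilinear polynomials of any degree whose Hessians have norm at most $\tau_0$ on the cubes. If $\Vert\Theta\Vert_2\le\tau_0$, then every $P_{\Theta,h}$ whose means lie in $[-m_0,m_0]$, with $m_0<1$, is $K$-regular, with $K=K(m_0)$.*

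*Proof.* See Section 5.2. ∎

The range $\tau<a$ in (i) cannot be enlarged, since the model may cease to exist beyond it. We now fix the linear terms in one of two ways.

**(H₁) Prescribed means.** For each $U$, there is $h(U)$ such that $P_{UM,h(U)}$ is $K$-regular and has a given mean, the same for all $U$. The data follow this law.

**(H₂) No adjustment.** The law $P_{UM,h}$ is $K$-regular for all $U$ and $h$. The data follow $P_{UM,0}$.

The centered setting of [21] corresponds to (H₁). The laws in (i) satisfy both hypotheses, and those in (ii) satisfy (H₁).

**Theorem 2.1.** *Let $q\ge4$, let $p$ be arbitrary, and let $\Theta$ follow (2.2) with $\Vert M\Vert_2\le K$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$\Vert\Omega_{yx}-\Theta\Vert_F\le C\,\frac{\Vert\Theta\Vert_F+\Vert\Theta\Vert_2\sqrt t}{\sqrt q}\qquad\text{under (H}_1),\tag{2.3}$$
$$\Vert\Omega_{yx}-\Theta\Vert_F\le C\,\Vert\Theta\Vert_2\big(1+\sqrt{t/q}\big)\qquad\text{under (H}_2).\tag{2.4}$$

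*Proof.* See Section 5.3. ∎

*Remark 2.1 (Order of magnitude).* Take $p=q$, $\beta=1$ and $L$ a suitable constant multiple of $qI_p$. Then $\Vert\Theta\Vert_2\asymp1$ and $\Vert\Theta\Vert_F\asymp\sqrt q$, so indirect effects are of the same order as direct ones. A typical link has size $q^{-1/2}$, while the root mean square error per entry is $O(q^{-1})$. Under (H₁), the relative error is $O(q^{-1/2})$ whatever $L$ and $\beta$.

*Remark 2.2 (Variable selection).* Suppose that the non-zero columns of $\Theta$ have norm at least $\varkappa$. Thresholding the column norms of $\Omega_{yx}$ at $\varkappa/2$ misclassifies at most $C/\varkappa^2$ predictors, with probability at least $1-e^{-q}$. This number depends neither on $p$ nor on the number of active predictors.

*Remark 2.3 (Independence of the blocks).* Draw $X$ from a fixed law $\pi$ and $Y$ from $\mathcal N(-\Theta X,I_q)$, as in the hierarchical model of [21], then keep the observation with an unknown probability $w_x(X)w_y(Y)$. The result is of the form (1.1), with $\nu_x=w_xe^{-|Mx|^2/2}\pi$ and $\nu_y=w_ye^{-|y|^2/2}dy$. Neither block depends on $U$.

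Some dependence is also tolerated. If $\Vert M\Vert_F^2\asymp q$, a union bound shows that the relative error still vanishes when the blocks are picked after $U$ from a fixed list of $e^{o(q^2)}$ admissible pairs.

When one block is symmetric, rotation invariance can be dispensed with, and each row and column is controlled separately.

**Theorem 2.2.** *Let the prior have density $e^{-\psi}$ on a linear subspace of $\mathbb R^{q\times p}$, where $\psi$ is even, may take the value $+\infty$, and $\psi-\Vert\cdot\Vert_F^2/(2\sigma^2)$ is convex. Suppose that the blocks are fixed and that one of them is symmetric about the origin. Suppose also that, for each $\Theta$ in the support of the prior, the data follow a centered $K$-regular law $P_{\Theta,h(\Theta)}$. Then, for all $p,q\ge1$,*
$$\mathbb E\Vert\Omega_{yx}-\Theta\Vert_F^2\le C\sigma^2\min(p,q).$$
*Moreover, with probability at least $1-e^{-t}$, all rows and columns of $\Omega_{yx}-\Theta$ have norm at most $C\sigma\sqrt{t+\ln(p+q)}$.*

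*Proof.* See Section 5.4. ∎

This covers (2.1) with $\beta=1$, multiplied by the Laplace factor corresponding to the $\ell_1$ penalty of [21] and restricted to a spectral ball, with $\sigma^2=1/\lambda_{\min}(L)$. It also covers priors supported on a sparse graph.

In (1.1), the marginal law of $X$ varies with $\Theta$. If it is held fixed instead, as in a generalized linear model, then $\nu_x$ depends on $U$ and Theorem 2.1 does not apply. What survives is the Gaussian relation between the direct links and the regression matrix $B=\Sigma_{xx}^{-1}\Sigma_{yx}^t$.

**Theorem 2.3.** *Let $q\ge4$ and let $\Theta$ follow (2.2) with $\Vert M\Vert_2\le K$. Let $X$ have a centered $K$-regular law that does not depend on $U$, and let $Y$ given $X$ have a law proportional to $e^{-y^t\Theta X}\nu_y(dy)$. Suppose that all linear tilts of $\nu_y$ are $K$-regular. Then the non-random matrix $R=\mathbb E\,\mathrm{Cov}(Y\,|\,X,\Theta)$ has its spectrum in $[1/K,K]$, and*
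$$\mathbb E\Vert B+\Theta^tR\Vert_F^2\le C\Vert M\Vert_2^2.$$

*Proof.* See Section 5.4. ∎

For a single index, results of this kind go back to Li and Duan [15], under a linearity condition on the design that Hall and Li [12] showed to hold approximately in most directions. Here the number of indices may be proportional to $p$.

## 3. Estimation and counterexamples

### 3.1. The Gaussian estimator

Let $S^{(n)}$ be the empirical covariance of $n$ independent observations, centered at their average. Let $L$ be positive semi-definite, $\eta\ge0$ and $\Lambda=\mathrm{diag}(0,\eta L)$. With $\beta=1$ and no $\ell_1$ penalty, the objective of [10, 21] is the partial Gaussian criterion with $S^{(n)}$ replaced by $S^{(n)}+\Lambda$. Its minimizer $(\widehat\Omega_{yy},\widehat\Omega_{yx})$ therefore consists of the first $q$ rows of $(S^{(n)}+\Lambda)^{-1}$. Set
$$d_\eta=q+\mathrm{tr}\,(I_p+\eta L)^{-1},\qquad b_\eta=\mathrm{tr}\big(\Theta\,\eta L(I_p+\eta L)^{-1}\Theta^t\big).$$

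**Proposition 3.1.** *Under the assumptions of Theorem 2.1, with (H₁) or (H₂), if $n\ge Cd_\eta$ then, with probability at least $1-3e^{-q}$,*
$$\Vert\widehat\Omega_{yx}-\Theta\Vert_F^2\le C\Big(\frac{q\,d_\eta}{n}+b_\eta+\Vert\Theta\Vert_2^2\Big).$$

*Proof.* See Section 5.5. ∎

The first two terms are the usual variance and shrinkage bias, and the third is the whole cost of non-Gaussianity. For $\eta=0$ and $\Vert\Theta\Vert_F^2\asymp q$, the relative squared error is
$$O\Big(\frac{p+q}{n}+\frac1q\Big).$$
A sample size linear in the dimension thus suffices, although each block is infinite-dimensional or has exponentially many parameters. For $\eta>0$, $p$ may exceed $n$.

### 3.2. Limits of the approximation

**Proposition 3.2.** *There are absolute constants $K,c,q_0$ such that the following examples exist under each of (H₁) and (H₂), with $\Vert M\Vert_2=\Vert M\Vert_F/\sqrt q=1/2$.*

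(i) *For every $q\ge q_0$, there is a model in which, for all $U$, some column of $\Theta$ is zero while the same column of $\Omega_{yx}$ has norm at least $c$.*

(ii) *For every multiple $q$ of $q_0$, there is a model in which this happens for $q/q_0$ columns when $U=I_q$.*

*Proof.* See Section 5.5. ∎

By (i), the orders in (2.3) and (2.4) are attained. By (ii), the prior is essential: for a particular rotation, the error can be comparable to $\Vert\Theta\Vert_F$, with a positive proportion of falsely selected predictors.

## 4. Conclusion

Under the regularity assumptions above, the prior of [21] justifies reading partial correlations as direct links far outside the Gaussian family. The price is a statement about most links, with an error that vanishes in relative terms as the dimension grows but does not decrease with $n$. The methods of [4], by contrast, are consistent for fixed links.

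Three questions remain. We do not know whether another estimator removes the residual error with polynomially many observations under the prior. Regularity is required for all rotations, so our binary examples do not reach the critical temperature attained in [8, 11] for a product base measure. Finally, it would be useful to remove the symmetry assumption from Theorem 2.2.

## 5. Technical proofs

We first gather two facts on concentration and check the examples. We then prove the main theorem and the remaining statements.

### 5.1. Concentration

The group $SO(q)$ carries the Riemannian metric induced by $\Vert\cdot\Vert_F$. Its geodesic distance is at most $\pi/2$ times the Frobenius distance.

**Lemma 5.1.** *Consider either a prior as in Theorem 2.2, or the uniform law on $SO(q)$ with $q\ge4$ and $\sigma^2=8/q$. Let $F$ be a smooth map with values in a Euclidean space, and let $\rho=|F-\mathbb EF|$. Then $\mathbb E\rho^2\le\sigma^2\,\mathbb E\Vert dF\Vert_F^2$. If $\Vert dF\Vert_F\le a$ and $\Vert dF\Vert_2\le b$ on the support, then for $\lambda,t>0$,*
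$$\mathbb Ee^{\lambda\rho}\le e^{\lambda\sigma a+\lambda^2\sigma^2b^2/2},\qquad \mathbb P\big(\rho>\sigma(a+b\sqrt{2t})\big)\le e^{-t}.$$

*Proof.* Both laws satisfy the logarithmic Sobolev inequality $\mathrm{Ent}(f^2)\le2\sigma^2\mathbb E|\nabla f|^2$, see [6] and Chap. 5 of [19]. Apply the resulting Poincaré inequality to each coordinate of $F$, and Herbst's bound [5] to $\rho$. ∎

**Lemma 5.2.** *Let $U$ be uniform on $SO(q)$, $q\ge4$, and let $a,b\in\mathbb R^q$. Let $\phi\ge0$ be a bounded function of $(Ua,U^tb)$, and let $f$ be $\ell$-Lipschitz for the Frobenius distance. Then*
$$e^{-4\ell}\,\mathbb E\phi\;\mathbb Ee^{f}\le\mathbb E[\phi\,e^{f}]\le e^{4\ell}\,\mathbb E\phi\;\mathbb Ee^{f}.$$

*Proof.* Choose, as a function of $Ua$, a plane $E$ containing $Ua$ and $b$. Given $U$, let $H$ be uniform on the group $G_E$ of rotations fixing $E$ pointwise. The conditional law of $U$ given $Ua$ is invariant under left multiplication by $G_E$, so $HU$ is uniform. Since $\phi(HU)=\phi(U)$,
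$$\mathbb E[\phi\,e^f]=\mathbb E[\phi(U)\,e^{f(HU)}].$$

Now freeze $U$ and let $V$ be uniform on $SO(q)$. Choose, as a function of $V|_E$, a rotation $T$ that agrees with $V$ on $E$ and fixes pointwise the orthogonal complement of a four-dimensional space containing $E+VE$. Then $T^{-1}V$ belongs to $G_E$ and has a right-invariant law, hence the law of $H$. Finally, $\Vert T^{-1}VU-VU\Vert_F\le4$ and $VU$ is uniform. ∎

### 5.2. Regularity of the examples

*Proof of Proposition 2.1.* We iterate a Poincaré inequality, a standard device (see *e.g.* [1]).

In case (i), the potential of $P_{\Theta,h}$ has its Hessian between $(a-\tau)I$ and $(b+\tau)I$. The Cramér–Rao inequality gives $\lambda_{\min}(\Sigma)\ge1/(b+\tau)$, and the Brascamp–Lieb inequality gives
$$\mathrm{Var}f\le C\,\mathrm E|\mathsf Df|^2\tag{5.1}$$
with $\mathsf D=\nabla$.

In case (ii), we use a theorem of Anari *et al.* [3]. If a law on the cube is proportional to $e^H$, with $H$ multilinear and $\Vert\nabla^2H\Vert_2$ bounded on the cube by a small enough absolute constant, then
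$$\mathrm{Var}f\le C\sum_i\mathrm E\,\mathrm{Var}(f\,|\,Z_{-i}).\tag{5.2}$$
Here $\Vert\nabla^2H\Vert_2\le2\tau_0$ for every $h$. Thus (5.1) holds, with $\mathsf D_if$ equal to half the difference between the values of $f$ at $z_i=1$ and $z_i=-1$. For a polynomial of degree at most three,
$$\mathsf D_if=\partial_if-z_i\,\partial_i^2f+\tfrac23\,\partial_i^3f.\tag{5.3}$$

In both cases, (5.1) bounds the covariance of every linear tilt, that is, the Hessian of the log-Laplace transform. This is the sub-Gaussian part of (R₁).

For (R₂), let $f$ be centered. Since $|\mathsf D(f^2)|\le2|f||\mathsf Df|+2|\mathsf Df|^2$, applying (5.1) to $f$ and $f^2$ gives
$$\Vert f\Vert_{L^4}^4\le C\Vert f\Vert_{L^4}^2\Vert\mathsf Df\Vert_{L^4}^2+C\Vert\mathsf Df\Vert_{L^4}^4,$$
hence $\Vert f\Vert_{L^4}\le C\Vert\mathsf Df\Vert_{L^4}$. For $f=\bar Z^tD\bar Z-\langle\!\langle D,\Sigma\rangle\!\rangle$, we have $|\mathsf Df|\le|(D+D^t)\bar Z|+2\Vert D\Vert_F$. Its $L^4$ norm is at most $C\Vert D\Vert_F$, by sub-Gaussianity and Minkowski's inequality.

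For (R₃), let $T$ be a symmetric tensor of order three and let $f=T[\bar Z,\bar Z,\bar Z]-3T[\Sigma,\bar Z]$. Then $\kappa_4[u,T]=\mathrm{Cov}(\langle u,Z\rangle,f)$, and
$$\partial_if=3\big(T[e_i,\bar Z,\bar Z]-T[e_i,\Sigma]\big),\qquad\partial_i^2f=6T[e_i,e_i,\bar Z],\qquad\partial_i^3f=6T_{iii}.$$
By (R₂), (5.1) and (5.3), $\mathrm{Var}f\le C\Vert T\Vert_F^2$. Cauchy–Schwarz gives (R₃).

It remains to bound $\Sigma$ from below in case (ii). Let $S_i=Z_i-\tanh\partial_iH$, so that $\mathrm E[S_i|Z_{-i}]=0$. Then $\mathrm E[S_iZ_k]=w_i\mathbf 1_{i=k}$, where $w_i=\mathrm E\,\mathrm{Var}(Z_i|Z_{-i})\ge c(1-m_0^2)$ by (5.2). Taylor's formula gives
$$\mathsf D_k\tanh\partial_iH=(1-\tanh^2\partial_iH)\,\partial_{ik}H+r_{ik},\qquad|r_{ik}|\le(\partial_{ik}H)^2.$$
The row and column sums of $(|r_{ik}|)$ are at most $4\tau_0^2$. Hence the matrix $(\mathsf D_kS_i)$ has a bounded spectral norm, and $\mathrm{Var}\langle u,S\rangle\le C|u|^2$ by (5.1). We conclude from
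$$c(1-m_0^2)|u|^2\le\mathrm{Cov}(\langle u,S\rangle,\langle u,Z\rangle)\le C|u|\,(u^t\Sigma u)^{1/2}.\qquad∎$$

### 5.3. Proof of Theorem 2.1

Let $N=\Omega-\mathcal B(\Theta)$, whose off-diagonal block is the error to be bounded. The proof has four stages.

→ (Lemma 5.3) Show that, at fixed means, the derivative of $N$ only involves cumulants of order three and four, so that $N$ is nearly non-random.

→ (Lemma 5.4) Show that averaging over the prior makes $X$ and $Y$ nearly uncorrelated.

→ (Lemma 5.5) Deduce that $\mathbb EN$ is nearly block diagonal, which settles (H₁).

→ (Last step) Release the means by a weighted union bound, which settles (H₂).

Freezing the means is an idea of Plefka [23]. Conditioning on the action of the random matrix on a few vectors is inspired by Bolthausen [7].

For a regular law, $\Vert\Sigma\Vert_2\le K$. By duality, (R₁) and (R₂) give, for any scalar $f$,
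$$|\mathrm{Cov}(f,Z)|^2+\Vert\mathrm{Cov}(f,\bar Z\bar Z^t)\Vert_F^2\le C\,\mathrm{Var}f,\qquad\text{hence}\qquad\Vert\kappa_3[u,\cdot,\cdot]\Vert_F\le C|u|.\tag{5.4}$$

Let $\mathcal W\subset\mathbb R^p$ be a subspace containing the rows of $\Theta$. Put $\mathcal V=\mathbb R^q\times\mathcal W$, with orthogonal projection $\Pi$. We call $P_{\Theta,h}$ *$\mathcal V$-centered* if $h\in\mathcal V$ and $\Pi m=0$.

If such a law is regular, sub-Gaussianity makes $A$ finite and smooth near $(\Theta,h)$, and $\Pi\Sigma\Pi$ is invertible on $\mathcal V$. By convexity and the implicit function theorem, $h$ is then a uniquely determined smooth function of $\Theta$ in a neighborhood. The same goes for
$$F=(N,h,m,A).$$

**Lemma 5.3.** *At a regular $\mathcal V$-centered law, for $\Delta$ with rows in $\mathcal W$ and for $w\in\mathcal W$,*
$$|dF(\Delta)|+\Vert d\Sigma(\Delta)\Vert_F\le C\Vert\Delta\Vert_F,\qquad\sum_{j=1}^q|dF(e_jw^t)|^2\le C|w|^2.$$
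*Moreover, for every $u$, the linear map $\Delta\mapsto dN(\Delta)\,u$ has Frobenius norm at most $C|u|$.*

*Proof.* Dots denote derivatives in the direction $\Delta$. Since $\Pi m=0$, we have $Q:=Y^t\Delta X=\bar Y^t\Delta\bar X$. The derivative of $\mathrm Ef$ is $\mathrm{Cov}(f,\langle\dot h,Z\rangle-Q)$. Put $g=\kappa_3[\cdot,\Delta]$ and $T=\kappa_4[\cdot,\cdot,\Delta]$, so that
$$\mathrm{Cov}(Z,Q)=g,\qquad\mathrm{Cov}(\bar Z\bar Z^t,Q)=\Sigma\,\mathcal B(\Delta)\,\Sigma+T.$$
Using $\Pi\dot m=0$ and $\langle\dot h,m\rangle=0$, we obtain
$$\dot h=(\Pi\Sigma\Pi)^{-1}\Pi g,\qquad\dot m=\Sigma\dot h-g,\qquad\dot A=-\langle\!\langle\Sigma_{yx},\Delta\rangle\!\rangle,$$
$$\dot\Sigma=-\Sigma\,\mathcal B(\Delta)\,\Sigma-T+\kappa_3[\cdot,\cdot,\dot h].$$
As $\dot\Omega=-\Omega\dot\Sigma\Omega$, the Gaussian term cancels in $\dot N$:
$$\dot N=\Omega\,\big(T-\kappa_3[\cdot,\cdot,\dot h]\big)\,\Omega.\tag{5.5}$$

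It follows that $|\dot F|\le C(|g|+\Vert T\Vert_F+|\langle\!\langle\Sigma_{yx},\Delta\rangle\!\rangle|)$. For $\Delta=e_jw^t$, the squares of these three terms sum over $j$ to at most
$$\Vert\kappa_3[(0,w),\cdot,\cdot]\Vert_F^2+\Vert\kappa_4[(0,w),\cdot,\cdot,\cdot]\Vert_F^2+|\Sigma_{yx}w|^2\le C|w|^2.$$

For general $\Delta$, (5.4) and $\mathrm{Var}\,Q\le K^2\Vert\Delta\Vert_F^2$ give $|g|+\Vert T\Vert_F\le C\Vert\Delta\Vert_F$. This proves the first bound for $\Sigma$ and for the components $F_0=(N,h,m)$. **The first bound of the lemma must be restricted to these components.** It does not hold for the scalar $A$, for which only the second bound is asserted and used.

Finally, by (5.5), the map $\Delta\mapsto\dot Nu$ has Frobenius norm at most
$$K\big(\Vert\kappa_4[\Omega u,\cdot,\cdot,\cdot]\Vert_F+\Vert\kappa_3[\Omega u,\cdot,\cdot]\Vert_F\,\Vert dh\Vert_2\big)\le C|u|.\qquad∎$$

Consider now a family $P_{UM,h(U)}$ of regular $\mathcal V$-centered laws. The case $M=0$ being trivial, set
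$$\tau=\Vert M\Vert_2,\qquad\delta=\Vert M\Vert_F^2/q,\qquad\text{so that}\quad0<\tau^2/q\le\delta\le\tau^2\le K^2.$$
The tangent directions to the orbit are $\Delta=S\Theta$ with $S$ skew-symmetric. As functions of $U$, by Lemma 5.3,
$$\Vert dF\Vert_F^2\le\sum_{j,k}|dF(e_je_k^t\Theta)|^2\le Cq\delta,\qquad\Vert dF_0\Vert_2\le C\tau.$$
Let $\rho=|F_0-\mathbb EF_0|$ and $\alpha=A-\mathbb EA$. Lemma 5.1 gives, for $\lambda,t>0$,
$$\mathbb Ee^{\lambda\rho}\le e^{C\lambda\sqrt\delta+C\lambda^2\tau^2/q},\qquad\mathbb P\big(\rho>C\sqrt\delta+C\tau\sqrt{t/q}\big)\le e^{-t},\tag{5.6}$$
$$\mathbb Ee^{\lambda|\alpha|}\le e^{C\lambda\sqrt\delta+C\lambda^2\delta}.\tag{5.7}$$
In particular, the $L^8$ norms of $\rho$ and $\alpha$ are at most $C\sqrt\delta$. We also have
$$\mathbb Ee^{16K\rho^2}\le C.\tag{5.8}$$
Indeed, this follows from (5.6) when $q$ exceeds a constant depending on $K$. Otherwise, it follows from the deterministic bound $\rho\le C\sqrt q$.

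**Lemma 5.4.** *For such a family, $\Vert\mathbb E\Sigma_{yx}\Vert_F\le C\sqrt\delta$.*

*Proof.* Since $\mathbb Em\perp\mathcal V$, translating $\nu_x$ allows us to assume that $\mathbb Em=0$, without changing $h$, $A$ or $\Sigma$. Then $|m|\le\rho$. Under the joint law $\mathbb P$ of $(U,Z)$,
$$\mathbb E\langle u,Z\rangle^2\le C|u|^2,\qquad\Vert Z^tDZ-\mathbb E[Z^tDZ]\Vert_{L^4}\le C\Vert D\Vert_F.\tag{5.9}$$
For the second bound, write
$$Z^tDZ=\big(\bar Z^tD\bar Z-\langle\!\langle D,\Sigma\rangle\!\rangle\big)+\langle\!\langle D,\Sigma\rangle\!\rangle+m^t(D+D^t)\bar Z+m^tDm.$$
The first term is handled by (R₂), the second by Lemmas 5.1 and 5.3, and the last two by (R₁) and the moments of $\rho$.

We now build a law close to $\mathbb P$ under which $X$ and $Y$ are independent. Let $\omega$ be uniform on the unit sphere of $\mathbb R^q$ and let $\varphi(a)=\ln\mathrm Ee^{a\omega_1}$. With $r=|y|^2$ and $s=|Mx|^2$,
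$$\int e^{-y^tUMx}\,dU=e^{G(r,s)},\qquad G(r,s)=\varphi(\sqrt{rs}).$$
The density of $\omega_1$ is proportional to $(1-w^2)^{(q-3)/2}$, so the Brascamp–Lieb inequality gives $0\le\varphi''\le1/(q-3)$. Since $\varphi'(0)=0$, we get, at $a=\sqrt{rs}$,
$$0\le\partial_r\partial_sG=\tfrac14\big(\varphi''(a)+\varphi'(a)/a\big)\le2/q.$$
Let $\bar r=\mathbb Er$ and $\bar s=\mathbb Es$. Then
$$\zeta:=G(r,s)-G(r,\bar s)-G(\bar r,s)+G(\bar r,\bar s)\qquad\text{satisfies}\qquad|\zeta|\le\tfrac2q\,|r-\bar r|\,|s-\bar s|.$$

By (5.9), $\Vert r-\bar r\Vert_{L^4}\le C\sqrt q$ and $\Vert s-\bar s\Vert_{L^4}\le C\sqrt{q\delta}$. Hence $\mathbb E\zeta^2\le C\delta$. For a large enough constant $C_1$, the event
$$\mathcal G=\big\{|r-\bar r|\le C_1\sqrt q\,\delta^{-1/4}\big\}\cap\big\{|s-\bar s|\le C_1\sqrt q\,\delta^{1/4}\big\}$$
satisfies $\mathbb P(\mathcal G^c)\le\min(\delta,1/2)$. On $\mathcal G$, we have $|\zeta|\le2C_1^2$.

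Next, let $\xi=\langle h-\mathbb Eh,Z\rangle-\alpha$. Here $Z$ may be replaced by $\bar Z$, because $h-\mathbb Eh\in\mathcal V$. By (R₁), (5.7), (5.8) and Cauchy–Schwarz,
$$\mathbb E\xi^4\le C\delta^2,\qquad\mathbb Ee^{4|\xi|}\le2\,\mathbb Ee^{8K\rho^2+4|\alpha|}\le C.$$
Therefore $\mathbb E(e^{-\xi}-1)^2\le\mathbb E[\xi^2e^{2|\xi|}]\le C\delta$.

Define $W=e^{-\xi-\zeta}\,\mathbf 1_{\mathcal G}$. From $|W-1|\le\mathbf 1_{\mathcal G^c}+C|e^{-\xi}-1|+C|\zeta|$, we get $\mathbb E(W-1)^2\le C\delta$. Also $\mathbb EW\ge c$, since $\mathcal G\cap\{|\xi|\le C\}$ has probability at least $1/4$. The probability $\mathbb Q=W\,\mathbb P/\mathbb EW$ thus satisfies
$$|\mathbb E_{\mathbb Q}f-\mathbb Ef|\le C\sqrt{\delta\,\mathrm{Var}_{\mathbb P}f}.\tag{5.10}$$

After integrating $U$ out, the law of $Z$ under $\mathbb Q$ is proportional to
$$e^{\langle\mathbb Eh,z\rangle+G(r,\bar s)+G(\bar r,s)}\,\mathbf 1_{\mathcal G}\;\nu_y(dy)\,\nu_x(dx),$$
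which is a product measure. Hence $\mathbb E_{\mathbb Q}[YX^t]=\mathbb E_{\mathbb Q}Y\,(\mathbb E_{\mathbb Q}X)^t$. By (5.9), (5.10) and duality,
$$|\mathbb E_{\mathbb Q}Z|\le C\sqrt\delta,\qquad\Vert\mathbb E_{\mathbb Q}[YX^t]-\mathbb E[YX^t]\Vert_F\le C\sqrt\delta.$$
Since $\mathrm EY=0$ for each $U$, we have $\mathbb E[YX^t]=\mathbb E\Sigma_{yx}$, and the lemma follows. ∎

**Lemma 5.5.** *For such a family and every $U$, $\ \Vert\Omega_{yx}-\Theta\Vert_F\le C\sqrt\delta+\rho$.*

*Proof.* It suffices to bound $\mathbb EN_{yx}$. If $q$ is even, let $U'=-U$. If $q$ is odd, let $U'=-U(I-2uu^t)$, where $u$ is a unit vector such that $|M^tu|^2\le\delta$. In both cases $U'$ is uniform on $SO(q)$, and $\Vert UM+U'M\Vert_F\le2\sqrt\delta$.

With $J=\mathrm{diag}(I_q,-I_p)$, put $\Sigma_1=\Sigma(U)$ and $\Sigma_2=J\Sigma(U')J$. Then
$$D:=\Sigma_1^{-1}-\Sigma_2^{-1}=N(U)-JN(U')J+\mathcal B(UM+U'M).$$
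The non-random matrix $D_0=\mathbb EN-J(\mathbb EN)J=2\mathcal B(\mathbb EN_{yx})$ therefore satisfies $\mathbb E\Vert D-D_0\Vert_F\le C\sqrt\delta$.

On the other hand, $\Sigma_1D\Sigma_2=\Sigma_2-\Sigma_1$ has expectation $-2\mathcal B(\mathbb E\Sigma_{yx})$. By Lemma 5.4, it follows that $\Vert\mathbb E[\Sigma_1D_0\Sigma_2]\Vert_F\le C\sqrt\delta$. Finally,
$$K^{-2}\Vert D_0\Vert_F^2\le\mathbb E\Vert\Sigma_1^{1/2}D_0\Sigma_2^{1/2}\Vert_F^2=\langle\!\langle D_0,\mathbb E[\Sigma_1D_0\Sigma_2]\rangle\!\rangle\le C\sqrt\delta\,\Vert D_0\Vert_F.\qquad∎$$

*Proof of (2.3).* If $Z$ follows $P_{\Theta,h}$ and $v$ is a fixed vector, then $Z-v$ follows (1.1) with translated blocks and linear term $h-\mathcal B(\Theta)v$. Take for $v$ the prescribed mean, and $\mathcal V=\mathbb R^{q+p}$. Lemma 5.5 and (5.6) conclude. ∎

*Proof of (2.4).* Let $\mathcal W$ be the row space of $M$, so that $\dim\mathcal V\le2q$. Under (H₂), the restriction of $A(UM,\cdot)$ to $\mathcal V$ has its Hessian between $I/K$ and $KI$. For each $v\in\mathcal V$, there is thus a unique $h_v(U)\in\mathcal V$ for which $\Pi m=v$. If $v_0(U)$ is the value of $\Pi m$ at $h=0$, then
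$$K^{-1}|v-v_0(U)|\le|h_v(U)|\le K|v-v_0(U)|.\tag{5.11}$$

Translating by $v$ yields a regular $\mathcal V$-centered family, with linear term $k_v=h_v-\mathcal B(UM)v$. Let $\rho_v$ be the corresponding function $\rho$, which is $C\tau$-Lipschitz. Set
$$\ell_v(U)=\mathbb Ek_v+\mathcal B(UM)v.$$
Then $|h_v-\ell_v|\le\rho_v$, and $\ell_v$ depends on $U$ only through $(UMv_x,U^tv_y)$.

Let $\gamma=q/\tau$, $w_v=e^{-\gamma|h_v|}$ and $\phi_v=e^{-\gamma|\ell_v|}$, so that $\phi_ve^{-\gamma\rho_v}\le w_v\le\phi_ve^{\gamma\rho_v}$. Lemma 5.2, combined with (5.6) and Jensen's inequality, gives for all $a\ge0$
$$\mathbb E[w_ve^{a\gamma\rho_v}]\le e^{Cq(1+a^2)}\,\mathbb E\phi_v,\qquad\mathbb Ew_v\ge e^{-Cq}\,\mathbb E\phi_v.\tag{5.12}$$

Let $\mathcal T$ be a maximal $\tau$-separated subset of $\mathcal V$. A ball of radius $k\tau$ contains at most $(2k+1)^{2q}$ of its points. By (5.11), for every $U$,
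$$\sum_{v\in\mathcal T}w_v\le\sum_{k\ge1}(2k+1)^{2q}e^{-q(k-1)/K}\le C^q.$$
Let $v^*=v^*(U)$ be a point of $\mathcal T$ nearest to $v_0(U)$. Then $|h_{v^*}|\le K\tau$ and $w_{v^*}\ge e^{-Kq}$. By (5.12),
$$\mathbb Ee^{a\gamma\rho_{v^*}}\le e^{Kq}\sum_{v\in\mathcal T}\mathbb E[w_ve^{a\gamma\rho_v}]\le e^{Cq(1+a^2)}\;\mathbb E\sum_{v\in\mathcal T}w_v\le e^{Cq(1+a^2)}.$$
Optimizing Markov's inequality in $a$ shows that $\rho_{v^*}\le C\tau(1+\sqrt{t/q})$ with probability at least $1-e^{-t}$.

At fixed $\Theta$, the derivative of $\Omega$ with respect to $h$ is $-\Omega\,\kappa_3[\cdot,\cdot,\dot h]\,\Omega$. By (5.4), moving from $h_{v^*}$ to $0$ changes $\Omega$ by at most $C\tau$ in Frobenius norm. Lemma 5.5, which holds for every $v$ and $U$, concludes the proof. ∎

### 5.4. The companion theorems

*Proof of Theorem 2.2.* Changing the sign of the symmetric block maps the centered law with links $\Theta$ to the centered law with links $-\Theta$. Hence $N_{yx}$ is odd in $\Theta$, and $\mathbb EN_{yx}=0$.

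By the last assertion of Lemma 5.3, with $\mathcal V=\mathbb R^{q+p}$, each row or column of $N_{yx}$ has a differential of Frobenius norm at most $C$. By Lemma 5.1, its mean squared norm is at most $C\sigma^2$, and its norm exceeds $C\sigma(1+\sqrt t)$ with probability at most $e^{-t}$. Sum the first bound over rows or over columns, and take a union bound in the second. ∎

*Proof of Theorem 2.3.* Let $f(w)$ be the mean of the tilt of $\nu_y$ by $e^{\langle w,y\rangle}$. Its Jacobian $\nabla f$ is a covariance matrix with spectrum in $[1/K,K]$, and $\Vert\nabla^2f\Vert_F^2\le Cq$ by (5.4). Put $\tau=\Vert M\Vert_2$, $W=-UMX$ and
$$\chi(U)=\mathrm E\nabla f(W),\qquad\Psi(U)=\mathrm E[(f(W)-RW)X^t]=(B^t+R\Theta)\Sigma_{xx}.$$
Note that $R=\mathbb E\chi$. Along the tangent direction $SU$, we have $\dot W=SW$. We bound the Frobenius norms of the differentials by summing over all $S=e_ae_b^t$.

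The entries of $d\chi$ are $\mathrm E[\partial_a\partial_kf_j(W)\,W_b]$. As $X$ is centered, (5.4) gives $\Vert d\chi\Vert_F^2\le C\tau^2\,\mathrm E\Vert\nabla^2f\Vert_F^2\le Cq$. Hence $\mathbb E\Vert\chi-R\Vert_F^2\le C$ by Lemma 5.1.

The entries of $d\Psi$ are
$$\mathrm{Cov}(\partial_af_j(W),W_bX_l)+(\chi-R)_{ja}\,\mathrm E[W_bX_l].$$
By (5.4), $\Vert d\Psi\Vert_F^2\le C\tau^2q\,(1+\Vert\chi-R\Vert_F^2)$. Thus $\mathbb E\Vert\Psi-\mathbb E\Psi\Vert_F^2\le C\tau^2$.

Finally, $\mathbb E\Psi=\mathrm E[\bar f(|MX|)X^t]$, where the spherical average $\bar f(r)=\mathrm Ef(r\omega)$ is $K$-Lipschitz. For $M\ne0$, let $r_0^2=\mathrm E|MX|^2\ge\Vert M\Vert_F^2/K$. By (5.4) and (R₂),
$$\Vert\mathbb E\Psi\Vert_F^2\le C\,\mathrm E(|MX|-r_0)^2\le C\,\frac{\mathrm{Var}|MX|^2}{r_0^2}\le C\,\frac{\Vert M^tM\Vert_F^2}{\Vert M\Vert_F^2}\le C\tau^2.\qquad∎$$

### 5.5. Estimation and counterexamples

*Proof of Proposition 3.1.* Condition on $\Theta$ and let $\Omega_\eta=(\Sigma+\Lambda)^{-1}$, so that $\Vert\Omega_\eta\Vert_2\le K$. The vector $\Omega_\eta^{1/2}\bar Z$ has a covariance of norm at most $1$ and trace at most $K^2d_\eta$. By (R₁), the sub-Gaussian norms of its linear functionals are at most $C$ times their $L^2$ norms.

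For such a vector, Thm. 9 of Koltchinskii and Lounici [14] bounds the spectral error of the empirical second moment by $C\max(\sqrt{d_\eta/n},\,d_\eta/n)$, with probability at least $1-e^{-q}$. Applied to the single vector $n^{-1/2}\sum_i\Omega_\eta^{1/2}\bar Z_i$, the same theorem bounds the effect of empirical centering by $Cd_\eta/n$. Hence, with probability at least $1-2e^{-q}$,
$$\Vert\Omega_\eta^{1/2}(S^{(n)}-\Sigma)\,\Omega_\eta^{1/2}\Vert_2\le C\sqrt{d_\eta/n}\le\tfrac12.$$
On this event, the first $q$ rows of $(S^{(n)}+\Lambda)^{-1}-\Omega_\eta$ have squared Frobenius norm at most $Cqd_\eta/n$.

The first $q$ rows of $\Omega-\Omega_\eta$ are $(0,\Omega_{yx})\Lambda\Omega_\eta$. We have $\Vert\Lambda\Omega_\eta\Vert_2\le1+K^2$ and $\Vert\Lambda^{1/2}\Omega_\eta\Vert_2^2\le K$. For any $T\in\mathbb R^{q\times p}$, their squared norm is therefore at most
$$C\big(\Vert\Omega_{yx}-T\Vert_F^2+\eta\,\mathrm{tr}(TLT^t)\big).$$
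With $T=\Theta(I_p+\eta L)^{-1}$, this is at most $C(b_\eta+\Vert\Omega_{yx}-\Theta\Vert_F^2)$. Apply Theorem 2.1 with $t=q$. ∎

*Proof of Proposition 3.2.* Write $x=(x',x_0)\in\mathbb R^q\times\mathbb R$ and take $M=\frac12(I_q,0)$. Let $\phi\ne0$ be smooth, odd, compactly supported and non-negative on $[0,\infty)$. With $r_q=\sqrt{4q/3}$, consider the densities
$$e^{-|y|^2/2}\big(1+\epsilon\,\phi(y_1)\,\phi(|y|-r_q)\big)\qquad\text{and}\qquad e^{-|x|^2/2}\big(1+\epsilon\,\phi(x_0)\,\phi(|x'|-r_q)\big).$$
For a small fixed $\epsilon>0$ and large $q$, the Hessians of their potentials lie between $\frac34I$ and $\frac54I$, so Proposition 2.1 applies. The column of $\Theta$ indexed by $x_0$ is zero. Since $\nu_x$ is invariant under rotations of $x'$, we may take $U=I_q$.

First let $h=0$. The law is invariant under $(y_i,x_i')\mapsto-(y_i,x_i')$ for each $i\ge2$. Hence $(Y_1,X_1',X_0)$ is uncorrelated with the other coordinates, which are centered.

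For $\epsilon=0$, the variables $Y_1$, $V=X_1'+Y_1/2$ and $X_0$ are independent Gaussians. By the central limit theorem, $(|Y|-r_q,|X'|-r_q)$ converges jointly with them to an independent centered Gaussian pair $(G,G')$, with equal variances and correlation $1/4$. We have $\mathrm E\phi(G)=0$, and Mehler's formula gives $c_0=\mathrm E[\phi(G)\phi(G')]>0$.

For $\epsilon>0$, the weights are bounded and continuous. Thus $(Y_1,V,X_0)$ converges, together with its moments, to the law with density
$$1+\epsilon^2c_0\,\phi(y_1)\,\phi(x_0)$$
relative to the product Gaussian law. In this limit all means vanish, $V$ is independent of $(Y_1,X_0)$, and $\mathrm{Cov}(Y_1,X_0)>0$. The entry of $\Omega$ indexed by $(y_1,x_0)$ therefore has a non-zero limit, which proves (i) under (H₂).

Since $|m|\to0$, the vector $h$ that centers the law tends to zero, and it changes $\Omega$ by $o(1)$. This proves (i) under (H₁). For (ii), take $q/q_0$ independent copies of the example of dimension $q_0$. The Hessian bounds are preserved, and so is regularity for all rotations. ∎
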